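# A sampling theorem for band-limited signals observed in noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the restoration of a band-limited signal from one infinite record of noisy samples, with finitely many samples in each bounded time interval. To every sequence of sampling instants we attach a density $D$ of Beurling–Malliavin type. It counts the polynomial coefficients that the samples resolve above the noise level. If the bandwidth is less than $\pi D$, a linear estimate in the form of a cardinal series is consistent for every uncorrelated zero mean noise of bounded variance. If the bandwidth exceeds $\pi D$ and the noise is white Gaussian, no estimate is consistent. For positive increasing instants $t_j$ with nonincreasing gaps, the criterion is $\sum 1/(jt_j)=\infty$, whatever the bandwidth. For three families of instants we also find the logarithmic asymptotics of the minimax error at the origin, over signals of bounded energy in Gaussian noise. For $t_j=c\ln j$ this error decreases as a power of the sample size.

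**Keywords:** band-limited signals, noisy samples, irregular sampling, Beurling–Malliavin density, cardinal series, consistency, minimax error.

## 1. Introduction and Preliminaries

Let $BL(\Omega)$ be the class of real square integrable signals whose Fourier transform vanishes outside $[-\Omega,\Omega]$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. For $h\le\pi/\Omega$ every $f\in BL(\Omega)$ has the expansion

$$f(t)=\sum_k f(kh)s_k(t),\qquad s_k(t)=\operatorname{sinc}\big(\tfrac{\pi}{h}(t-kh)\big),\tag{1.1}$$

where $\operatorname{sinc}x=\sin x/x$. The functions $s_k$ are orthogonal and $\|s_k\|^2=h$.

Pawlak and Rafajłowicz [13] asked whether $f$ can still be recovered when the samples are noisy. They showed that inserting noisy samples into (1.1) does not give a consistent estimate. They obtained consistency by separating the sampling step $\tau$ from $h$ and letting $\tau\to0$ with the sample size. Later work on estimation [14], [15], [16] and testing [4] retains this device. The grid is then replaced as the sample grows, and each fixed time interval receives an unbounded number of samples.

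This leaves open the direct counterpart of the sampling theorem: at which instants must a signal be sampled for one noisy record to determine it? We consider the model

$$y_j=f(t_j)+z_j,\qquad j=1,2,\dots\tag{1.2}$$

The instants $t_j$ are arbitrary real numbers with $|t_j|\to\infty$, and repetitions are allowed. The noise has zero mean and satisfies

$$\operatorname{var}\sum_j a_jz_j\le\sigma^2\sum_j a_j^2\tag{1.3}$$

for all finite sequences $(a_j)$. This covers uncorrelated noise with variances at most $\sigma^2$. By *Gaussian noise* we mean independent $N(0,\sigma^2)$ variables with $\sigma>0$. An estimate $\hat f_n$ uses $y_1,\dots,y_n$, and $\mathrm{MISE}(\hat f_n)=E\|\hat f_n-f\|^2$.

The answer depends on the following count. For a bounded interval $I$ of length $|I|\ge1$, let $\nu(I)$ be the least integer $m\ge0$ for which there are real $\gamma_1,\dots,\gamma_m$ with

$$\sum_{j:\,t_j\in I}\ \prod_{i=1}^m\Big(\frac{t_j-\gamma_i}{|I|}\Big)^2\le1.\tag{1.4}$$

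To interpret it, fit a polynomial in $t/|I|$ to the samples in $I$ by least squares, in uncorrelated noise of variance $\sigma^2$. Then $\nu(I)$ is the first degree at which the leading coefficient cannot be estimated with variance below $\sigma^2$. It never exceeds the number of distinct instants in $I$.

A family of disjoint intervals $I_k$ with $|I_k|\ge1$ is *long* if

$$\sum_k\frac{|I_k|^2}{1+\operatorname{dist}(0,I_k)^2}=\infty,$$

and *short* otherwise. Intervals of bounded length can always be discarded from a long family. Put

$$D=\sup\{d\ge0:\ \nu(I_k)\ge d|I_k|\text{ for all members of some long family}\}.\tag{1.5}$$

Our main result, Theorem 1, states that $\pi D$ is the critical bandwidth. For $\Omega<\pi D$ every signal is restored under (1.3). For $\Omega>\pi D$ consistent restoration is impossible in Gaussian noise. The positive statement extends, on bounded intervals, to signals of finite power, a class left open in [13]. We also derive a series test for accelerating samplers and a converse for samplers with feedback. Section 4 gives rates of convergence.

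Without noise the problem was solved by Beurling and Malliavin [3], and the answer is (1.5) with $\nu(I)$ replaced by the number of distinct instants in $I$. Noise changes the answer substantially. Every uniform grid has $D=0$, and so does $t_j=j^\varepsilon$ for every $\varepsilon>0$, whereas $t_j=\ln j$ has $D=\infty$.

The closest work on noisy records that we know is that of Lev, Peled and Peres [10], who study almost sure recovery of infinite sequences in Gaussian noise. They note that, by Kakutani's theorem [8], distinct signals must differ by a sequence of infinite energy. They show that this condition suffices for countable classes but not in general. We prove that it suffices for $BL(\Omega)$, and we determine when it holds, except at the critical bandwidth itself.

For a regularly varying sampling density the latter question is governed by the classical logarithmic integral. For irregular weights that integral is known not to decide the matter [1]. We use both theorems of Beurling and Malliavin as tools. The use of Jensen's formula on long families and of subharmonic minorants also comes from their theory, as presented by Koosis [9].

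We rely on four known facts.

**(F1)** [9] Each $g\in BL(\Omega)$ is entire, and $|g(\zeta)|\le Me^{\Omega|\operatorname{Im}\zeta|}$, where $M=\sup_{\mathbb R}|g|\le(\Omega/\pi)^{1/2}\|g\|$. Moreover $\sup_{\mathbb R}|g^{(k)}|\le\Omega^kM$ and $\|g'\|\le\Omega\|g\|$. If $g\ne0$, then
$$\int\frac{|\ln|g(t)||}{1+t^2}\,dt<\infty.$$
Conversely, if an entire function of exponential type at most $\Omega$ is square integrable on $\mathbb R$, its real and imaginary parts on $\mathbb R$ belong to $BL(\Omega)$.

**(F2)** [3], [17] Let $\Gamma\subset\mathbb R$ have no finite accumulation point. Define $D^*$ by (1.5) with $\#(\Gamma\cap I)$ in place of $\nu(I)$. If $a>\pi D^*$, some nonzero $L^2$ function with spectrum in $[-a,a]$ vanishes on $\Gamma$.

**(F3)** [2], [11] Let $w\ge0$ be Lipschitz with $\int w(t)(1+t^2)^{-1}dt<\infty$. For each $\varepsilon>0$ there is a nonzero $G\in L^2$ with spectrum in $[-\varepsilon,\varepsilon]$ and $|G|\le e^{-w}$ on $\mathbb R$.

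**(F4)** (The Ohsawa–Takegoshi theorem in the form of [12].) If $u$ is subharmonic on $\mathbb C$ and $u(0)>-\infty$, there is an entire $G$ with $G(0)=e^{u(0)}$ and
$$\int_{\mathbb C}|G|^2e^{-2u}(1+|\zeta|^2)^{-2}\,dA\le C_0,$$
where $C_0$ is an absolute constant.

## 2. The Estimators

Fix $W\ge\Omega$ and $h=\pi/W$. The function $K_t(s)=h^{-1}\operatorname{sinc}(W(s-t))$ satisfies $\langle g,K_t\rangle=g(t)$ for $g\in BL(W)$. Let $a_1(t),\dots,a_n(t)$ minimize

$$\Big\|K_t-\sum_{j\le n}a_jK_{t_j}\Big\|^2+\sum_{j\le n}a_j^2,\tag{2.1}$$

and denote the minimum by $v_n(t)$. As in [13], we use a truncated cardinal series:

$$\hat f(t)=\sum_{|k|\le N}\tilde f_n(kh)s_k(t),\qquad \tilde f_n(t)=\sum_{j\le n}a_j(t)y_j.\tag{2.2}$$

The coefficients are ridge estimates. The following duality is standard in optimal recovery, see [6].

**Lemma 1:** We have
$$v_n(t)=\max\Big\{g(t)^2:\ g\in BL(W),\ \|g\|^2+\sum_{j\le n}g(t_j)^2\le1\Big\}.\tag{2.3}$$
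For $f\in BL(W)$,
$$E(\tilde f_n(t)-f(t))^2\le\max(\|f\|^2,\sigma^2)\,v_n(t).\tag{2.4}$$

**Proof.** Put $g_0=K_t-\sum a_jK_{t_j}$. Every $g\in BL(W)$ satisfies $g(t)=\langle g,g_0\rangle+\sum a_jg(t_j)$. By the Cauchy–Schwarz inequality the maximum in (2.3) is at most $v_n(t)$. The normal equations of (2.1) read $g_0(t_j)=a_j$, so a multiple of $g_0$ gives equality. Finally, the bias of $\tilde f_n(t)$ is $-\langle f,g_0\rangle$, and its variance is at most $\sigma^2\sum a_j^2$. ∎

By orthogonality,

$$\|\hat f-f\|^2=h\sum_{|k|\le N}(\tilde f_n(kh)-f(kh))^2+h\sum_{|k|>N}f(kh)^2.\tag{2.5}$$

Comparing $f(kh)$ with $f$ on an adjacent interval of length $h$ gives

$$h\sum_{|k|>N}f(kh)^2\le2\int_{|t|>Nh}(f^2+h^2f'^2)\,dt.\tag{2.6}$$

## 3. Consistency

Call a bandwidth $\Omega$ *identifiable* if $\sum_jg(t_j)^2=\infty$ for every nonzero $g\in BL(\Omega)$. We first show that this property is equivalent to the existence of consistent estimates. We then relate it to $D$.

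### A. Identifiability

**Lemma 2:**

(a) Let $W_1\le W_2\le\cdots$ be identifiable. There are estimates $\hat f_n$ of the form (2.2), with parameters depending only on $(t_j)$ and $(W_m)$, such that $\mathrm{MISE}(\hat f_n)\to0$ and $\|\hat f_n-f\|\to0$ almost surely for every $f\in\bigcup_mBL(W_m)$.

(b) Suppose that $\Omega$ is not identifiable and the noise is Gaussian. For any fixed $t$, no estimate of $f(t)$ is consistent in probability for all $f\in BL(\Omega)$. The same is true for estimation of $f$ in $L^2$.

**Proof.** (a) If $W$ is identifiable, then $v_n(t)\to0$ for each $t$. Otherwise the maximizers in (2.3) have a weakly convergent subsequence whose limit $g$ satisfies $g(t)\neq0$. Fatou's lemma then gives $\sum_jg(t_j)^2\le1$, a contradiction.

Put $h_m=\pi/W_m$ and $N_m=\lceil m/h_m\rceil$. Choose $n_1<n_2<\cdots$ so that, with $W=W_m$,
$$h_m\sum_{|k|\le N_m}v_{n_m}(kh_m)\le2^{-m}.$$
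For $n_m\le n<n_{m+1}$ use (2.2) with parameters $W_m,N_m,n_m$. For large $m$, the first term of (2.5) has mean at most $2^{-m}\max(\|f\|^2,\sigma^2)$. It therefore tends to zero in mean and almost surely. The second term tends to zero by (2.6).

(b) Take a nonzero $g\in BL(\Omega)$ with $\sum g(t_j)^2<\infty$. Dividing $g(s)$ by a power of $s-t$, we may assume $g(t)\ne0$. The sum stays finite because $|t_j|\to\infty$. By [8], the laws of the record under $f=0$ and $f=g$ are equivalent. An estimate tending to zero in probability under the first law thus does so under the second. Finally, an $L^2$ consistent estimate would give the consistent estimate $\langle\hat f_n,K_t\rangle$ of $f(t)$. ∎

### B. Bandwidths below $\pi D$

Write $\lambda I$ for the interval concentric with $I$ and of length $\lambda|I|$.

**Lemma 3:** Let $d>\Omega/\pi$. There are $\eta>0$ and $L_0$, depending only on $d$ and $\Omega$, with the following property. Let $g\not\equiv0$ be entire, with $|g(\zeta)|\le e^{\Omega|\operatorname{Im}\zeta|}$ and $\sum_j|g(t_j)|^2\le1$. If $|I|\ge L_0$ and $\nu(I)\ge d|I|$, then
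$$\int_{2I}\ln\frac1{|g(t)|}\,dt>\eta|I|^2.$$

**Proof.** Let $L=|I|$, $0<\delta<1/4$, $r=\delta L$ and $\rho=\delta^2L$. Suppose that the integral is at most $\delta^4L^2$. We shall bound $\nu(I)$.

Let $M_s(x)$ be the mean of $\ln|g|$ on the circle of radius $s$ about a real point $x$. Jensen's formula gives

$$\ln|g(x)|+\sum_{g(\zeta)=0}\ln^+\frac{s}{|x-\zeta|}=M_s(x)\le\frac{2\Omega s}{\pi}.\tag{3.1}$$

Let $\zeta_1,\dots,\zeta_m$ be the zeros at distance less than $\rho$ from $I$, counted with multiplicity. Take $s=r$ and integrate (3.1) over $(1+4\delta)I$. Each $\zeta_i$ contributes at least $r\,k(\delta)$, where
$$k(\delta)=\int\ln^+(x^2+\delta^2)^{-1/2}dx\longrightarrow2\quad\text{as }\delta\to0.$$
Hence

$$\frac mL\le\frac{(2\Omega/\pi)(1+4\delta)+\delta^3}{k(\delta)}.\tag{3.2}$$

Now fix $x\in I$. The function $\Omega\rho-\ln|g|$ is nonnegative and superharmonic on the disc of radius $\rho$ about $x$. By the lower bound for the Poisson kernel, its value at any $x'$ with $|x'-x|\le\rho/2$ is at least $(\Omega\rho-M_\rho(x))/3$. Averaging over real $x'$ gives
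$$-M_\rho(x)\le2\Omega\rho+3\delta^4L^2/\rho=(2\Omega+3)\delta^2L.$$

Let $\gamma_i$ be the point of $\bar I$ nearest to $\zeta_i$. Then $|x-\gamma_i|/L\le\min(1,|x-\zeta_i|/\rho)$. Formula (3.1) with $s=\rho$ yields
$$\prod_{i\le m}\frac{|x-\gamma_i|}{L}\le|g(x)|\,e^{(2\Omega+3)\delta^2L},\qquad x\in I.$$

Add $l=\lceil(2\Omega+3)\delta^2L/\ln2\rceil$ roots at the midpoint of $I$. Each new factor is at most $1/2$, so the enlarged product is at most $|g|$ on $I$. Thus $\nu(I)\le m+l$. By (3.2) this is less than $dL$ when $\delta$ is small and $L$ is large. The lemma follows with $\eta=\delta^4$. ∎

**Lemma 4:** Every $\Omega<\pi D$ is identifiable.

**Proof.** Suppose that a nonzero $g\in BL(\Omega)$ has $\sum g(t_j)^2<\infty$, and scale it to meet the assumptions of Lemma 3. Choose $d>\Omega/\pi$ and a long family with $\nu(I_k)\ge d|I_k|$ and $|I_k|\ge L_0$. Put $x_k=\operatorname{dist}(0,I_k)$, so that $x_k\to\infty$.

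By (F1), $\int_{-R}^R\ln(1/|g|)=o(R^2)$. If $|I_k|\ge x_k$, then $2I_k\subset[-3|I_k|,3|I_k|]$, so by Lemma 3 this happens only finitely often. Discard these intervals. For the remaining ones, $x_k/2\le|t|\le5x_k/2$ on $2I_k$.

Take any finite subfamily. Go through it in order of decreasing length, and select an interval if its double is disjoint from the doubles of those already selected. Each $I_l$ can be assigned to a selected $I_k$ with $|I_l|\le|I_k|$ and $2I_l\cap2I_k\neq\emptyset$. Then $I_l\subset5I_k$ and $x_l\ge x_k/5$. Since the $I_l$ are disjoint, Lemma 3 gives
$$\sum_l\frac{|I_l|^2}{x_l^2}\le125\sum_{k\text{ selected}}\frac{|I_k|^2}{x_k^2}\le\frac C\eta\int_{|t|\ge1/2}\frac{\ln(1/|g(t)|)}{t^2}\,dt.$$
The bound is finite and independent of the subfamily. Hence the family is short, a contradiction. ∎

### C. Bandwidths above $\pi D$

**Lemma 5:** If $\Omega>\pi D$, there is a nonzero $g\in BL(\Omega)$ with $\sum g(t_j)^2<\infty$ and $|g(t)|\le e^{-\sqrt{1+|t|}}$.

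**Proof.** Choose $d$ and $a$ with $\pi D<\pi d<a<\Omega$. Call $I$ *heavy* if $\nu(I)\ge d|I|$. Every disjoint family of heavy intervals is short.

*Step 1: a partition of the line.* Only finitely many of the blocks $[2^m,2^{m+1})$ and $[-2^{m+1},-2^m)$, $m\ge0$, are heavy. Let $J_0=[-2^{m_0},2^{m_0})$ contain them. In each remaining block, bisect repeatedly. Stop at an interval when it has length one or when one of its halves is heavy.

The terminal intervals, together with $J_0$, form a partition $\mathcal J$ of the line. For $J\ne J_0$ we have $\nu(J)<d|J|$ and $|J|\le\operatorname{dist}(0,J)$. The heavy halves are disjoint and therefore form a short family. It follows that $\mathcal J$ is short. In particular $|J|/\operatorname{dist}(0,J)\to0$.

For each $J$ choose $\nu(J)$ roots satisfying (1.4). Moving a root to the nearest point of $\bar J$ does not increase the sum. After a small perturbation the roots are distinct and interior to $J$, and $p_J(t)=\prod_i(t-\gamma_i)/|J|$ satisfies
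$$\sum_{t_j\in J}p_J(t_j)^2\le2.$$
Let $\Gamma$ be the set of all these roots.

*Step 2: $\Gamma$ has $D^*\le d$.* Consider disjoint intervals $I_k$ with $|I_k|\ge1$ and $\#(\Gamma\cap I_k)\ge d(1+2\varepsilon)|I_k|$, where $\varepsilon>0$. Discard the finitely many that meet $J_0$. Assign $I_k$ to a longest $J\in\mathcal J$ that meets it. Then $\#(\Gamma\cap I_k)\le d(|I_k|+2|J|)$, whence $|I_k|\le|J|/\varepsilon$.

The intervals assigned to $J$ lie in $(1+2/\varepsilon)J$. Their squared lengths therefore sum to at most $\varepsilon^{-1}(1+2/\varepsilon)|J|^2$. For all but finitely many $J$, their distances from the origin are at least $\operatorname{dist}(0,J)/2$. Hence $(I_k)$ is short.

*Step 3: the signal.* By (F2) there is a nonzero $F$ with spectrum in $[-a,a]$ that vanishes on $\Gamma$ and satisfies $|F|\le1$ on $\mathbb R$. The quotient $F/p_J$ is entire. On the circle of radius $3|J|/2$ about the midpoint of $J$ we have $|p_J|\ge1$. The maximum principle gives $|F|\le e^{3a|J|/2}|p_J|$ on $J$, and so

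$$\sum_{t_j\in J}|F(t_j)|^2\le2e^{3a|J|}.\tag{3.3}$$

The function $w(t)=\sup_J(|J|-\operatorname{dist}(t,J))_+$ is finite and Lipschitz, and $w\ge|J|$ on $J$. Also $w\le\sum_J|J|\mathbf 1_{3J}$, so the shortness of $\mathcal J$ gives $\int w(t)(1+t^2)^{-1}dt<\infty$. By (F3) there is a nonzero $G$ with spectrum in $[-(\Omega-a),\Omega-a]$ and
$$|G(t)|\le\exp\big(-2aw(t)-\sqrt{1+|t|}\big).$$
By (3.3),
$$\sum_j|F(t_j)G(t_j)|^2\le2\sum_Je^{-2\sqrt{1+\operatorname{dist}(0,J)}}<\infty.$$
The real or the imaginary part of $FG$ is the required signal. ∎

### D. The sampling theorem

Apply Lemma 2 with $W_m$ strictly increasing to $\pi D$, together with Lemmas 4 and 5. This proves the main result.

**Theorem 1:** Let $|t_j|\to\infty$, and let $D$ be given by (1.5).

(a) There are linear estimates $\hat f_n$, with weights depending only on the instants, such that
$$\mathrm{MISE}(\hat f_n)\to0\qquad\text{and}\qquad\|\hat f_n-f\|\to0\ \text{ almost surely}$$
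for every $\Omega<\pi D$, every $f\in BL(\Omega)$ and every zero mean noise satisfying (1.3).

(b) If $\Omega>\pi D$ and the noise is Gaussian, no estimate is consistent in probability on $BL(\Omega)$, either in $L^2$ or at any fixed point.

In (a), neither the bandwidth nor the noise level needs to be known. Finite energy is not essential either.

**Corollary 1:** Let $\Omega<\pi D$. There are linear estimates such that, under (1.3) and for every $A$,
$$E\sup_{|t|\le A}(\hat f_n(t)-f(t))^2\to0$$
whenever $f$ is a real entire function of exponential type at most $\Omega$ with $\int f(t)^2(1+|t|)^{-k}dt<\infty$ for some $k$. This includes the trigonometric polynomials and the signals of finite power with bandwidth $\Omega$.

**Proof.** Choose $\varepsilon>0$ with $\Omega+\varepsilon<\pi D$. Let $\psi$ be a Schwartz function with spectrum in $[-\varepsilon,\varepsilon]$ and $0<\psi\le1$. One is obtained by convolving the square of a real band-limited Schwartz function with a Gaussian density and scaling.

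The numbers $\psi(t_j)y_j$ are noisy samples of $f\psi\in BL(\Omega+\varepsilon)$, and their noise satisfies (1.3). Apply Lemma 2(a) with $W_m=\Omega+\varepsilon$. Pass to the supremum norm by (F1), and divide by $\psi$. ∎

The next theorem shows how many samples are needed. Let $r_1\le r_2\le\cdots$ be the numbers $1+|t_j|$ in increasing order.

**Theorem 2:**

(a) If $\sum_j1/(jr_j)<\infty$, then $D=0$.

(b) If the $t_j$ increase strictly, their gaps are eventually nonincreasing, and $\sum_j1/(jr_j)=\infty$, then $D=\infty$.

**Proof.** Let $n(r)=\#\{j:r_j\le r\}$. Since
$$\int_1^\infty\frac{\ln^+n(r)}{r^2}\,dr=\sum_{j\ge2}\frac1{r_j}\ln\frac j{j-1},$$
this integral converges exactly when $\sum1/(jr_j)$ does.

(a) Convergence implies that $\ln^+n(r)/r$ is bounded. Hence
$$w(t)=\int_1^{e(1+|t|)}\frac{\ln^+n(r)}r\,dr$$
is Lipschitz. It satisfies the integral condition of (F3) by Fubini's theorem, and $w(t)\ge\ln^+n(1+|t|)$. The function $G$ of (F3) therefore has $\sum|G(t_j)|^2\le\sum j^{-2}$. No positive bandwidth is identifiable, and Lemma 4 gives $D=0$.

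(b) Finitely many instants affect neither identifiability nor divergence of the series. We may thus assume that $t_1\ge0$ and all gaps are nonincreasing. Suppose that $0\ne g\in BL(\Omega)$, with $|g|\le1$ and $\sum g(t_j)^2\le1$.

Let $t_j\le t<t_{j+1}$ with $j\ge2$, and put $b=|g(t)|$. All gaps to the right of $t_j$ are at most $\Delta=2t/j$. Since $|g'|\le\Omega$, we have $|g|\ge b/2$ on $[t,t+b/(2\Omega)]$. This interval contains at least $b/(2\Omega\Delta)-1$ instants. Consequently $b^3\le16\Omega\Delta$, that is,
$$|g(t)|^3\le\frac{32\,\Omega t}{n(1+t)}.$$
This contradicts the convergence of the logarithmic integral in (F1). Every bandwidth is thus identifiable, and Lemma 5 gives $D=\infty$. ∎

Feedback does not remove the density condition. A *sequential sampler* chooses $t_j$ as a measurable function of $y_1,\dots,y_{j-1}$ and of an auxiliary random variable independent of the noise. The proof uses the familiar fact that a Gaussian posterior variance depends only on the realized design, compare [7].

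Let $h=\pi/\Omega$. Let $\mu$ be the law on $BL(\Omega)$ of $\sum_k\xi_k(1+|k|)^{-1}s_k$, where the $\xi_k$ are independent and standard normal.

**Theorem 3:** Let the noise be Gaussian. Suppose that, for every $f\in BL(\Omega)$, a sequential sampler has $|t_j|\to\infty$ almost surely and its estimates satisfy $\|\hat f_n-f\|\to0$ in probability. Then for $\mu$-almost every $f$ the realized instants have $D\ge\Omega/\pi$ almost surely. In particular they satisfy $\sum1/(jr_j)=\infty$.

**Proof.** Draw $f$ from $\mu$. Given the auxiliary variable and $y_1,\dots,y_n$, the likelihood is the same as for fixed instants. The conditional law of $f(kh)$ is therefore normal. By the duality of Lemma 1, applied to the covariance kernel of $\mu$, its variance is
$$V_n(k)=\sup\Big\{g(kh)^2:\ g\in BL(\Omega),\ \sum_l(1+|l|)^2g(lh)^2+\sigma^{-2}\sum_{j\le n}g(t_j)^2\le1\Big\}.$$

For $c>0$ it follows that
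$$P\big(|\langle\hat f_n,K_{kh}\rangle-f(kh)|\ge\sqrt c\big)\ge0.3\,P(V_n(k)\ge c).$$
The left side tends to zero by dominated convergence. Thus, almost surely, $\inf_nV_n(k)=0$ for all $k$.

If $D<\Omega/\pi$, however, the signal of Lemma 5 makes both sums in the constraint finite, uniformly in $n$. It is nonzero at some $kh$, and so $\inf_nV_n(k)>0$ for that $k$. ∎

## 4. Rate of Convergence

Theorem 2 places the boundary of consistency near $t_j=\ln j$. We now examine the error at instants of about this growth. Let the noise be Gaussian, fix $E_0>0$, and put
$$R_n=\inf_{\hat f_n}\ \sup_{f\in BL(\Omega),\ \|f\|^2\le E_0}E(\hat f_n(0)-f(0))^2.$$

Take $W=\Omega$ and write $v_n=v_n(0)$. Then

$$0.15\min(E_0,\sigma^2)\,v_n\le R_n\le\max(E_0,\sigma^2)\,v_n.\tag{4.1}$$

The upper bound is (2.4). For the lower bound, take the maximizer $g$ in (2.3) and the two signals $\pm\min(E_0,\sigma^2)^{1/2}g$. Their sample vectors are at distance at most $2\sigma$. Any estimate therefore misses the sign of $f(0)$ with average probability at least $P(N(0,1)>1)>0.15$.

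We describe the instants by $\varphi(t_j)=\ln j$, write $T=t_n$, and take $n$ large enough that $T\ge2$. Three cases are considered.

**Assumption 1:** $t_j=(\ln j)^\alpha$ with $0<\alpha<1$.

**Assumption 2:** $t_j=c\ln j$ with $c>0$.

**Assumption 3:** $\varphi$ is strictly increasing, concave and continuously differentiable on $[0,\infty)$, with $\varphi(0)=0$ and $\int_1^\infty\varphi(t)t^{-2}dt=\infty$. Moreover $\varphi'(t)\to0$ and $\varphi'(2t)/\varphi'(t)\to1$ as $t\to\infty$.

Under Assumption 3, $\varphi'$ is slowly varying, so $\varphi(t)\sim t\varphi'(t)=t^{1+o(1)}$. In all three cases, for some $p\ge0$ and all large $t$, we have $1/t\le\varphi'(t)\le t^p$ and $\varphi(t)\ge\sqrt t$. The constants below do not depend on $n$.

**Lemma 6:** Under any of the three assumptions, there are $C$ and $q$ such that every $g$ admitted in (2.3) satisfies

$$g(x)^2\le C(1+x)^qe^{-\varphi(x)},\qquad0\le x\le T.\tag{4.2}$$

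Moreover, for $1\le a\le T$,

$$\ln\frac1{v_n}\ge\frac a\pi\Big[\int_a^T\frac{\varphi(t)\,dt}{t\sqrt{t^2-a^2}}-2\pi\Omega\Big]-C\ln(2a).\tag{4.3}$$

**Proof.** The gaps $\Delta_j=t_{j+1}-t_j$ satisfy $\Delta_j\le t_{j+1}/j$ for large $j$. They are therefore bounded, and $e^{\varphi(t)}/(1+t)\le C/\Delta_j$ on $[t_j,t_{j+1}]$. On this interval,
$$\int g^2\le2\Delta_jg(t_j)^2+2\Delta_j^2\int g'^2.$$
Summing and using (F1), we obtain
$$\int_0^Tg(t)^2\frac{e^{\varphi(t)}}{1+t}\,dt\le C.$$

Choose an interval in $[0,T]$ of length $\ell=(1+x)^{-p}$ that contains $x$. On it $\varphi\ge\varphi(x)-C$, so the integral of $g^2$ over it is at most $C(1+x)e^{-\varphi(x)}$. By (F1), the Taylor polynomial $P$ of $g$ at $x$ of degree $m=\lceil\varphi(x)\rceil$ approximates $g$ there to within $C\Omega^{m+1}/(m+1)!\le Ce^{-m}$. Expansion in Legendre polynomials gives $\sup P^2\le(m+1)^2\ell^{-1}\int P^2$ on that interval. This proves (4.2).

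Next slit the plane along the real rays $|t|\ge a$. The function $H_a(\zeta)=\operatorname{Re}\sqrt{a^2-\zeta^2}$ is harmonic in the slit plane, vanishes on the slits, and satisfies
$$|\operatorname{Im}\zeta|\le H_a(\zeta)\le|\operatorname{Im}\zeta|+a.$$
Thus $\ln|g|-\Omega H_a$ is subharmonic there and bounded above. Integration against harmonic measure at the origin gives
$$\ln g(0)^2\le2\Omega a+\frac a\pi\int_{|t|>a}\frac{\ln g(t)^2}{|t|\sqrt{t^2-a^2}}\,dt.$$
Using (4.2) on $[a,T]$ and $g^2\le\Omega/\pi$ elsewhere, we obtain (4.3). ∎

For bounds in the other direction we turn subharmonic functions into signals. Related $L^2$ methods are used to construct multipliers in [5].

**Lemma 7:** Let Assumption 2 or 3 hold, and let $0<\theta\le\min(1,\Omega)$ and $B\ge0$. Let $u$ be subharmonic on $\mathbb C$ with $u(0)>-\infty$ and $u(\zeta)\le(\Omega-\theta)|\operatorname{Im}\zeta|$. Suppose that
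$$u(\zeta)\le-\tfrac12\varphi(x)+B\ln(2+x)\qquad\text{whenever }0\le x\le T,\ |\zeta-x|\le1.$$
Then $\ln v_n\ge2u(0)-C\ln(2/\theta)$, where $C$ depends only on $B$, $\varphi$ and $\Omega$.

**Proof.** Take $G$ from (F4). The mean value inequality on unit discs gives
$$|G(\zeta)|\le C(2+|\zeta|)^2e^{(\Omega-\theta)|\operatorname{Im}\zeta|},\qquad|G(t_j)|^2\le C(2+t_j)^{4+2B}/j\quad(j\le n).$$

Let $k=\lceil B\rceil+3$ and $g(t)=\operatorname{sinc}^k(\theta t/k)\operatorname{Re}G(t)$. Then $g\in BL(\Omega)$, $g(0)=e^{u(0)}$, and
$$\|g\|^2+\sum_{j\le n}g(t_j)^2\le C\theta^{-2k}\Big(1+\sum_j\frac1{j(2+t_j)^2}\Big).$$
The series converges because $t_j\ge\ln j/\varphi'(0)$. Now apply (2.3). ∎

For $b>0$, let $\kappa(b)$ be the infimum of $-2u(0)$ over all subharmonic functions on $\mathbb C$ such that

$$u(\zeta)\le b|\operatorname{Im}\zeta|\ \text{ on }\mathbb C,\qquad u(x)\le-x/2\ \text{ on }[0,1].\tag{4.4}$$

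**Theorem 4:**

(a) Under Assumption 1, $R_n=n^{-1+o(1)}$.

(b) Under Assumption 2, $R_n=n^{-\kappa(c\Omega)+o(1)}$, where
$$\frac1{\pi\cosh(2\pi b+1)}\le\kappa(b)<1.$$

(c) Under Assumption 3, define $S_n$ by $\int_{S_n}^{t_n}\varphi(t)t^{-2}dt=2\pi\Omega$. Then $S_n\to\infty$ and
$$\ln\frac1{R_n}\sim\frac2{\pi e}\,\varphi(S_n).$$

**Proof.** By (4.1) it suffices to consider $v_n$. Let $g$ be the maximizer in (2.3).

(a) A multiple of $\operatorname{sinc}(\Omega t)$ shows that $v_n\ge1/(n+\pi/\Omega)$. For the upper bound fix $0<\delta<1$. Consider the disc $|\zeta|<RT$ slit along $[(1-\delta)T,T]$. For $R$ large, depending only on $\delta$, the slit has harmonic measure at least $1-\delta$ at the origin. By (4.2) and (F1),
$$\ln g(0)^2\le-(1-\delta)^{1+1/\alpha}\ln n+O(T).$$
Since $T=o(\ln n)$ and $\delta$ is arbitrary, (a) follows.

(b) Put $b=c\Omega$. By (4.2) and (F1), for $C$ large the function
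$$u(\zeta)=\frac{\ln|g(T\zeta)|^2-\ln\big(C(1+T)^q\big)}{2\ln n}$$
satisfies (4.4). Hence $v_n\le C(1+T)^qn^{-\kappa(b)}$.

Conversely, take a small $\delta>0$ and a function $u$ satisfying (4.4) with $-2u(0)\le\kappa(b)+\delta$. By upper semicontinuity, $u(\zeta)<-\operatorname{Re}\zeta/2+\delta/2$ in a neighbourhood of $[0,1]$. For large $n$ the function
$$\big[(1-\delta)u(\zeta/T)-2\delta\big]\ln n$$
therefore satisfies the hypotheses of Lemma 7 with $\theta=\delta\Omega$ and $B=0$. This gives $\ln v_n\ge-(\kappa(b)+5\delta)\ln n-O(1)$, and the exponent is established.

The lower bound on $\kappa$ follows from (4.3) with $a=T/\cosh(2\pi b+1)$. For the upper bound, the subharmonic function $-\frac12+\min(b,\frac12)H_{1/2}$ satisfies (4.4) and exceeds $-\frac12$ at the origin.

(c) Write $S=S_n$. Divergence of $\int\varphi(t)t^{-2}dt$ gives $S\to\infty$. Since $\varphi(t)/t\to0$, also $T/S\to\infty$. Take $a=2S/e$. The bracket in (4.3) equals
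$$\int_a^S\frac{\varphi(t)}{t^2}\,dt+\int_a^T\frac{\varphi(t)}t\Big(\frac1{\sqrt{t^2-a^2}}-\frac1t\Big)dt.$$

The function $\varphi(t)/t$ is nonincreasing and slowly varying. By dominated convergence, the expression above is
$$\frac{\varphi(S)}S\Big(\ln\frac e2+\ln2+o(1)\Big).$$
Therefore $\ln(1/v_n)\ge(2/(\pi e)+o(1))\varphi(S)$. The matching bound is proved in the Appendix. ∎

## 5. Examples

Finite positive values of $D$ can be computed by interpolation. Let $x_0,\dots,x_M$ be the distinct instants in $I$, and put
$$\Delta=\min_i\prod_{l\ne i}\frac{|x_i-x_l|}{|I|}.$$
Consider $\prod_{i\le m}(t-\gamma_i)/|I|$ with $m\le M$. Its $m$-th divided difference shows that its modulus is at least $\Delta/(M+1)$ at some instant. Hence $\nu(I)=M+1$ if each instant is repeated more than $(M+1)^2/\Delta^2$ times. We apply this to the long family $[(1+\delta)^l,(1+\delta)^{l+1})$, with $\delta$ small and $l$ large.

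**Example 1.** Sample each point $k\tau$, $k\ge1$, exactly $\lceil e^k\rceil$ times. Stirling's formula gives $\Delta\ge e^{-C|I|}$, so the repetitions suffice when $\delta$ is small. Thus $D=1/\tau$, and the Nyquist bandwidth is recovered. With $\lceil e^{k^\alpha}\rceil$ repetitions, $0<\alpha<1$, Theorem 2(a) gives $D=0$.

**Example 2.** Sample both $k\tau$ and $k\tau+e^{-\beta k}$ exactly $\lceil e^k\rceil$ times, where $\beta>0$. Without noise the critical bandwidth is $2\pi/\tau$ for every $\beta$. With noise,
$$\pi D=\begin{cases}2\pi/\tau,&\beta<1/2,\\ \pi/\tau,&\beta\ge1/2.\end{cases}$$

Indeed, on $I=[x,(1+\delta)x)$ we have $\Delta\ge\exp(-\beta x/\tau-C|I|)$, while each instant is repeated at least $e^{x/\tau-1}$ times. This settles the first case. In the second case $\operatorname{sinc}(\pi t/\tau)$ has square summable samples, so $D\le1/\tau$ by Lemma 4. Example 1 gives the reverse inequality.

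**Example 3.** Let $t_j=c\ln j\cdot\ln(e+\ln j)$. Assumption 3 holds with $\varphi(t)\sim t/(c\ln t)$, and $\ln S_n/\ln t_n\to\gamma=e^{-2\pi c\Omega}$. Hence
$$R_n=\exp\big(-(\ln n)^{\gamma+o(1)}\big).$$
If the second logarithmic factor in $t_j$ is raised to any power greater than one, then $D=0$. Consistent estimation in Gaussian noise is then impossible at every positive bandwidth.

## 6. Concluding Remarks

A band-limited signal can be determined exactly by noisy samples, although no bounded interval contains more than finitely many of them. The relevant density is (1.5). The price is a number of samples in $[-T,T]$ whose growth is close to exponential, in the sense of Theorem 2.

Several questions remain. At $\Omega=\pi D$, Lemma 2 still gives a necessary and sufficient condition, but we have no geometric form of it. Our impossibility results concern Gaussian noise, and a known noise law with an irregular density may allow a larger bandwidth. The rates of Section 4 concern one point and three regular families of instants. We have not determined the rate of the MISE, nor treated disconnected spectra or signals of several variables.

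## Appendix

**Completion of the proof of Theorem 4(c).** We construct a function to which Lemma 7 applies. Fix a small $\delta>0$ and put
$$w=\varphi/2,\qquad \epsilon=w(S)/S,\qquad a=\tfrac2e\,e^{7\delta}S,\qquad T_1=(1+\delta)T.$$
Then $\epsilon\to0$, $a/T\to0$ and $w'(a)\sim w(a)/a\sim\epsilon$.

*Smoothed ramps.* For a bounded function $V$, let $PV$ be its Poisson extension to both half-planes. Suppose that $V'$ is Hölder continuous with compact support, and put
$$\Lambda V(x)=\text{p.v.}\int\frac{V'(s)}{s-x}\,ds.$$
The upward normal derivative of $PV$ on the real line is $\Lambda V/\pi$. Hence $\Omega'|\operatorname{Im}\zeta|-PV(\zeta)$ is subharmonic whenever $\Lambda V\le\pi\Omega'$.

Let $\Theta$ have the arcsine law on $[-1,1]$. Then $E\Theta_+=1/\pi$ and
$$E\ln|x-a\Theta|=\ln(a/2)+U_a(x),\qquad U_a(x)=\operatorname{arccosh}\max(1,|x|/a).$$
For $p<q$ define $r_{p,q,a}(x)=E\min\big((x+a\Theta-p)_+,\,q-p\big)$. Its second derivative is a difference of two arcsine densities. Integration by parts gives

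$$\Lambda r_{p,q,a}(x)=U_a(x-q)-U_a(x-p).\tag{A.1}$$

Set $V=V_1-V_2$, where
$$V_1(x)=E\,w\big(\min((x+a\Theta)_+,T_1)\big),\qquad V_2=\frac{w(T_1)}{\delta T}\,r_{(1+3\delta)T,\,(1+4\delta)T,\,\delta T}.$$
For large $n$, the function $V$ is nonnegative, has compact support, and equals $V_1$ on $[0,T]$. It is Lipschitz with a constant $L$ independent of $n$.

*The bound on $\Lambda V$.* By concavity, $V_1=\int r_{0,b,a}\,m(db)$, where the positive measure $m$ is defined by $m((b,\infty))=w'(b)\mathbf 1_{b<T_1}$. Put $X=\max(|x|,a)$. Since $U_a(x-b)-U_a(x)\le U_a(X+b)-U_a(X)$, formula (A.1) gives

$$\Lambda V_1(x)\le\int_0^{T_1}\frac{w'(b)\,db}{\sqrt{(X+b)^2-a^2}}\le Q:=\int_0^{T_1}\frac{w'(b)\,db}{\sqrt{b^2+2ab}}.\tag{A.2}$$

To evaluate $Q$, note that
$$\int_0^\infty\big[(s^2+2s)^{-1/2}-s^{-1}\mathbf 1_{s>1}\big]ds=\ln2.$$
By slow variation and monotonicity, $w'(as)/w'(a)$ tends to one and is at most $C\max(1,s^{-1/4})$. Dominated convergence and integration by parts therefore give
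$$Q=\int_a^{T_1}\frac{w'(b)}b\,db+\epsilon(\ln2+o(1))=\frac{w(T_1)}{T_1}+\int_a^{T_1}\frac{w(b)}{b^2}\,db+\epsilon(\ln2-1+o(1)).$$

Split the last integral at $S$ and $T$. The first part is $\epsilon(\ln(S/a)+o(1))$, the second is $\pi\Omega$, and the third is at most $\delta\epsilon$. Thus
$$Q\le\pi\Omega+\frac{w(T_1)}{T_1}-(6\delta+o(1))\epsilon.$$

For $|x|\le\delta T$, formula (A.1) and the bound $U_{\delta T}'(s)\ge1/s$ for $s>\delta T$ give
$$\Lambda V_2(x)\ge\frac{w(T_1)}{(1+5\delta)T}\ge\frac{w(T_1)}{T_1}-4\delta\epsilon.$$
Hence $\Lambda V(x)\le\pi\Omega-\delta\epsilon$ there, for large $n$.

For $|x|\ge\delta T$, (A.1) and (A.2) give
$$\Lambda V(x)\le\frac{w(T_1)}{\sqrt{\delta^2T^2-a^2}}+\frac{w(T_1)}{\delta T}\operatorname{arccosh}2\longrightarrow0.$$
So for large $n$ we have $\Lambda V\le\pi(\Omega-\theta)$ everywhere, with $\theta=\delta\epsilon/\pi$.

*Comparison of $V$ with $w$.* We claim that
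$$\beta:=\sup_{[0,T]}(w-V)_+=o(w(a)),\qquad V(0)\sim w(a)/\pi.$$
Uniformly for $0\le s\le3$ we have $w(as)/w(a)\to s$. Hence, uniformly for $0\le x\le2a$,
$$V(x)/w(a)=E(x/a+\Theta)_++o(1)\ge w(x)/w(a)+o(1).$$
Taking $x=0$ in the equality gives the asymptotics of $V(0)$.

For $2a\le x\le T$, the symmetry of $\Theta$ and the concavity of $w$ give
$$w(x)-V(x)\le\frac a2\big(w'(x-a)-w'(x+a)\big)\le\frac a2\,w'(a)\sup_{s\ge a}\Big(1-\frac{w'(3s)}{w'(s)}\Big)=o(w(a)).$$
This proves the claim.

*Conclusion.* The function
$$u(\zeta)=(\Omega-\theta)|\operatorname{Im}\zeta|-PV(\zeta)-\beta$$
is subharmonic and does not exceed $(\Omega-\theta)|\operatorname{Im}\zeta|$.

Let $0\le x\le T$ and $|\zeta-x|\le1$, and put $s=\min(V(x),w(x))$. If $\xi$ is a standard Cauchy variable, then
$$PV(\zeta)\ge s-E\min\big(s,L(1+|\xi|)\big)\ge w(x)-\beta-C\ln(2+x).$$

Thus Lemma 7 applies with $B$ independent of $n$. Since $\ln(2/\theta)=O(\ln S)=o(\varphi(S))$, it gives
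$$\ln\frac1{v_n}\le2V(0)+2\beta+o(\varphi(S))=\Big(\frac{2e^{7\delta}}{\pi e}+o(1)\Big)\varphi(S).$$
Letting $\delta\to0$ completes the proof. ∎

## References

[1] Y. Belov and V. Havin, "The Beurling–Malliavin multiplier theorem and its analogs for the de Branges spaces," in *Operator Theory*, Springer, 2015; arXiv:1309.7130.

[2] A. Beurling and P. Malliavin, "On Fourier transforms of measures with compact support," *Acta Math.*, vol. 107, pp. 291–309, 1962.

[3] A. Beurling and P. Malliavin, "On the closure of characters and the zeros of entire functions," *Acta Math.*, vol. 118, pp. 79–93, 1967.

[4] N. Bissantz, H. Holzmann and A. Munk, "Testing parametric assumptions on band- or time-limited signals under noise," *IEEE Trans. Inform. Theory*, vol. 51, pp. 3796–3805, 2005.

[5] A. Cohen, "Fractal uncertainty in higher dimensions," *Ann. of Math.*, vol. 202, 2025.

[6] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, pp. 238–270, 1994.

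[7] J. B. Kadane, G. W. Wasilkowski and H. Woźniakowski, "On adaption with noisy information," *J. Complexity*, vol. 4, pp. 257–276, 1988.

[8] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, pp. 214–224, 1948.

[9] P. Koosis, *The Logarithmic Integral*, vols. I and II, Cambridge University Press, 1988 and 1992.

[10] N. Lev, R. Peled and Y. Peres, "Separating signal from noise," *Proc. London Math. Soc.*, vol. 110, pp. 883–931, 2015.

[11] J. Mashreghi, F. Nazarov and V. Havin, "Beurling–Malliavin multiplier theorem: the seventh proof," *St. Petersburg Math. J.*, vol. 17, pp. 699–744, 2006.

[12] T. Ohsawa, "On the extension of $L^2$ holomorphic functions II," *Publ. Res. Inst. Math. Sci.*, vol. 24, pp. 265–275, 1988.

[13] M. Pawlak and E. Rafajłowicz, "On restoring band-limited signals," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1490–1503, 1994.

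[14] M. Pawlak, E. Rafajłowicz and A. Krzyżak, "Postfiltering versus prefiltering for signal recovery from noisy samples," *IEEE Trans. Inform. Theory*, vol. 49, pp. 3195–3212, 2003.

[15] M. Pawlak and U. Stadtmüller, "Recovering band-limited signals under noise," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1425–1438, 1996.

[16] M. Pawlak and U. Stadtmüller, "Signal sampling and recovery under dependent errors," *IEEE Trans. Inform. Theory*, vol. 53, pp. 2526–2541, 2007.

[17] A. Poltoratski, *Toeplitz Approach to Problems of the Uncertainty Principle*, CBMS Regional Conference Series in Mathematics, vol. 121, American Mathematical Society, 2015.
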